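# A DIRECT PROOF OF THE "RELAXATION-OPTIMALITY" OF MEYER'S ECONOMY-OF-SCALE FORMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of a theorem of R. R. Meyer on mixed-integer models with one covering constraint, positive package sizes, non-negative prices, and integer bounds (if any) on the integer variables. The theorem states that the continuous relaxation of such a model yields the convex envelope of its cost function. The envelope is taken over the feasible demands, starting at or below the quantity supplied by the lower bounds. The proof rounds a fractional purchase while holding fixed the proportion of it that is used. This one step covers the unbounded and bounded cases together, and it needs no ordering of the variables, duality theory, or analysis of breakpoints or vertices.

## 1. Models, Relaxations, and Envelopes

Meyer [6] showed that a compact mixed-integer model for volume discounts has the best continuous relaxation that any model of the same cost function can have. His result comes in three parts: Theorem 2.2 (no upper bounds), Theorem 3.2 (upper bounds), and Corollary 3.3 (upper and lower bounds).

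In this section we prove the envelope assertions of all three parts at once. Sections 2 and 3 add the remaining assertions of his two theorems, which list demands at which the relaxation is exact. Section 4 compares the argument with other available proofs. No cited result is used in any proof.

The idea can be seen in Meyer's example of goods sold by the dozen. Suppose that a fractional purchase of $1\frac12$ dozen covers a demand of 15 units. This purchase is the average of one dozen and two dozen, but one dozen does not cover the demand. Observe, however, that only $5/6$ of the fractional purchase is used. Using $5/6$ of each rounded purchase covers demands of 10 and 20, whose average is again 15. Thus the fractional solution, together with its demand and its cost, is an average of integer solutions.

In general, let $a=(a_1,\dots,a_n)>0$ be the package sizes, let $c=(c_1,\dots,c_n)\ge 0$ be the prices, and let $I\subseteq\{1,\dots,n\}$. Let $0\le \ell\le u$ be bounds, where $\ell$ is finite and any $u_i$ may be $+\infty$. For $i\in I$, the finite bounds are assumed to be integers. Put

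$$B=\{y\in\mathbb R^n \mid \ell\le y\le u\},\qquad Y=\{y\in B \mid y_i \text{ integer for } i\in I\}.$$

The model and its continuous relaxation have the optimal value functions

$$f(x)=\inf\{cy \mid ay\ge x,\ y\in Y\},\tag{1.1}$$

$$f^*(x)=\inf\{cy \mid ay\ge x,\ y\in B\}.\tag{1.2}$$

Both are finite for every real $x\le au$. The *convex envelope* of $f$ on an interval $D$ is the largest convex function on $D$ that nowhere exceeds $f$. As in [6], the model is called *relaxation-optimal on $D$* if this envelope is $f^*$.

**Theorem 1.1:** Under the assumptions above, let $\alpha\le a\ell$ and $D=\{x\in\mathbb R \mid \alpha\le x\le au\}$. Then $f^*$ is the convex envelope of $f$ on $D$.

**Proof:** Since $Y\subseteq B$, we have $f^*\le f$. The function $f^*$ is convex, because an average of feasible solutions of (1.2) covers the average demand at the average cost. So let $g\le f$ be convex on $D$, let $x\in D$, and let $y\in B$ satisfy $ay\ge x$. It remains to show that $g(x)\le cy$.

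Rounding the coordinates $y_i$ $(i\in I)$ down or up in all possible ways gives the corners of a box containing $y$. Hence $y$ is a convex combination $\sum_k\lambda_k y^k$ of its roundings, and these lie in $Y$ because the bounds are integers. Choose $t\in[0,1]$ with $x=(1-t)\alpha+t\,ay$, and put

$$x^k=(1-t)\alpha+t\,ay^k.\tag{1.3}$$

Then $x=\sum_k\lambda_kx^k$. Since $ay^k\ge a\ell\ge\alpha$, we have $\alpha\le x^k\le ay^k$, so $x^k\in D$ and $y^k$ is feasible in (1.1) for the demand $x^k$. Therefore

$$g(x)\ \le\ \sum_k\lambda_k\,g(x^k)\ \le\ \sum_k\lambda_k\,f(x^k)\ \le\ \sum_k\lambda_k\,cy^k\ =\ cy.\qquad ∎\tag{1.4}$$

The ingredients are familiar. Writing a point as the mean of its roundings is the basis of randomized rounding [7]: the weight $\lambda_k$ is the probability of obtaining $y^k$ when each $y_i$ $(i\in I)$ is independently rounded up with probability $y_i-\lfloor y_i\rfloor$. Meyer uses convexity as in (1.4) in his Theorems 1.1 and 4.1. Scaling a flow in proportion to installed capacity is a common device in network design. The contribution here is the observation that (1.3) joins these ingredients into a complete proof.

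The sign of $c$ served only to make the optimal values finite, so when $u$ is finite the theorem holds for every real $c$. (The counterexample with a negative price in [6, Appendix B] also has a negative $a_i$.) The assumption $\alpha\le a\ell$ cannot be omitted. For a single 0-1 variable with $a=c=1$, the function $f$ equals 1 throughout $[\frac12,1]$, whereas $f^*(x)=x$.

## 2. The Case Without Upper Bounds

To name the demands at which the relaxation is exact, write $r_i=c_i/a_i$ and number the variables so that

$$r_1\le r_2\le\dots\le r_n.\tag{2.1}$$

The following is Theorem 2.2 of [6].

**Theorem 2.1:** Let $a>0$, $c\ge0$, $\ell=0$, and $u_i=+\infty$ for all $i$, and assume (2.1). Then $f^*$ is the convex envelope of $f$ on $[0,\infty)$, and $f(ka_1)=f^*(ka_1)$ for $k=0,1,\dots$.

**Proof:** The first assertion is Theorem 1.1 with $\alpha=0$. For the second, $y\ge0$ and $ay\ge ka_1$ imply $cy\ge r_1\,ay\ge kc_1$, and the integer point $(k,0,\dots,0)$ attains this value. ∎

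Meyer also notes that the envelope is unchanged when the constraint is $ay=x$. The proof of Theorem 1.1 applies to that model with $t=1$, since then $x^k=ay^k$. The two relaxations agree on $[0,\infty)$, because scaling $y$ down until $ay=x$ does not increase its cost. His extension of the envelope assertion to coefficients of arbitrary sign is proved in Appendix A.

As pointed out in [6], for rational data the envelope assertion of Theorem 2.1 also follows from a theorem of Blair and Jeroslow [1] on homogeneous systems. That theorem does not allow the constant bounds considered next.

## 3. Upper and Lower Bounds

The following is Theorem 3.2 of [6].

**Theorem 3.1:** Let $a>0$, $c\ge0$ and $\ell=0$, let $u\ge0$ be finite with $u_i$ integer for $i\in I$, and assume (2.1). Then $f^*$ is the convex envelope of $f$ on $[0,au]$, and $f(b_j)=f^*(b_j)$ at the points $b_j=\sum_{i\le j}a_iu_i$ $(j=0,\dots,n)$.

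**Proof:** The first assertion is again Theorem 1.1 with $\alpha=0$. For the second, set $r_0=0$ and $v=(u_1,\dots,u_j,0,\dots,0)$, so that $v\in Y$ and $av=b_j$. If $y\in B$ and $ay\ge b_j$, then

$$cy-cv=r_j(ay-b_j)+\sum_i a_i(r_i-r_j)(y_i-v_i)\ \ge\ 0,$$

since the two differences in the $i$th summand are both non-positive for $i\le j$ and both non-negative for $i>j$. Thus $v$ is optimal in both (1.1) and (1.2). ∎

The last inequality is the usual verification of Dantzig's greedy rule [3]. It plays no part in the envelope assertion.

Lower bounds need no further argument. Corollary 3.3 of [6] asserts relaxation-optimality on $[\alpha,au]$ for finite $u$ and $\alpha\in[0,a\ell]$, and this is contained in Theorem 1.1 as stated.

## 4. A Comparison with Other Approaches

**The original proof.** Meyer sorts the variables and solves the relaxation in closed form by exhibiting primal and dual solutions. He does this once without upper bounds and once with them. He then finds the points at which $f=f^*$ and interpolates between them, using in the bounded case a criterion for piecewise-linear envelopes. Lower bounds require a translation and a separate treatment of demands below $a\ell$. The proof of Theorem 1.1 has none of these steps, because it works with an arbitrary feasible $y$ and never solves the relaxation.

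**Integral vertices.** In later terminology, going back to Jeroslow and Lowe [5], the theorem says that the formulation is *sharp*. Croxton, Gendron and Magnanti [2] prove the corresponding property for three other models of piecewise-linear costs. The standard sufficient condition for sharpness is that the vertices of the relaxation satisfy the integrality constraints (see Vielma [8]).

This condition gives the shortest alternative proof we know, and the one closest to ours. One applies it to

$$Q=\{(x,y)\mid y\in B,\ \alpha\le x\le ay\}.$$

A vertex of $Q$ has $n+1$ linearly independent active constraints. If at most one of them involves $x$, then $y$ is a corner of $B$. If two do, then $ay=\alpha$, which forces $y=\ell$. The representation theorem for polyhedra then decomposes $(x,y)$, with a truncation or a treatment of rays when $Q$ is unbounded, and one finishes with (1.4).

Formula (1.3) writes down a decomposition directly. It thereby removes the characterization of vertices, the case distinction, the representation theorem, and the extra step for unbounded variables.

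**Lagrangian duality.** The set $Y$ has Geoffrion's integrality property [4], so dualizing the constraint $ay\ge x$ gives the bound $f^*(x)$. The same bound is the biconjugate of $f$. This route uses linear programming duality and the biconjugate theorem, and it produces the closed convex envelope on the whole line. One must still pass to the envelope on $D$, which the example at the end of Section 1 shows is not automatic.

## 5. Conclusion

For positive package sizes, non-negative prices and integer bounds on the integer variables, all three of Meyer's relaxation-optimality statements follow from one averaging argument. Its only tools are the definition of convexity and the fact that a point of a box is an average of the corners. The accompanying statements on exactness of the relaxation take one further inequality each.

## Appendix A

Let $\ell=0$ and $u_i=+\infty$ for all $i$, and let $a$ and $c$ be arbitrary real vectors. As in [6, Appendix A], assume that (1.1) has an optimal solution for every $x\ge0$. In particular, some $a_j$ is positive. We show that $f^*$ is still the convex envelope of $f$ on $[0,\infty)$.

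As before, $f^*$ is convex and $f^*\le f$. Let $g\le f$ be convex on $[0,\infty)$, and let $y\ge0$ satisfy $ay\ge x\ge0$. To obtain $g(x)\le cy$ from (1.3) and (1.4) with $\alpha=0$, we need only write $y$ as a convex combination of points $y^k\in Y$ with $ay^k\ge0$.

If $ay>0$, choose $M\ge1$ with $M\,ay\ge\sum_i|a_i|$. Every rounding $z$ of $My$ lies in $Y$ and satisfies $az\ge M\,ay-\sum_i|a_i|\ge0$. The point $y$ is a convex combination of these roundings and the origin, as required.

If $ay=0$, increase $y_j$ by $\varepsilon>0$. The preceding case gives $g(x)\le cy+\varepsilon c_j$, and we let $\varepsilon\to0$. ∎
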